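# A sampling theory of proximity based clustering: structure detection without geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to logarithmic factors, how many randomly sampled objects are needed to cluster proximity data. The dissimilarities are only assumed to be symmetric and bounded. They need not be metric or Euclidean, and no partition is excluded. For the size-normalized pairwise clustering criterion, every partition of $s$ sampled objects into $K$ clusters can be extended to the whole population with the help of $s$ further objects. The expected increase in cost is $O(\sqrt{K\ln K/s}\,\ln^{3/2}s)$ times the range of the dissimilarities. This matches, up to logarithms, the rate of $K$-means in Hilbert space, and lower bounds show that only the logarithms can be improved. The upper bound also covers hierarchical criteria and the mean-field free energy at any temperature. For criteria without size normalization and a fixed number of labels, the logarithms disappear. In particular, $\Theta(\varepsilon^{-2})$ sampled vertices are necessary and sufficient to estimate the maximum cut of an $N$-vertex graph within $\varepsilon N^2$. The best earlier bound known to us is $O(\varepsilon^{-4})$.

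*Keywords:* Clustering; Proximity data; Sample complexity; Generalization; Mean-field approximation; Maximum cut

## 1. Introduction

*Proximity based clustering* groups objects by means of pairwise comparisons alone. Puzicha, Hofmann and Buhmann [1] used invariance and robustness axioms to single out one objective function for this task: the average dissimilarity within a cluster, weighted by the cluster size. They extended it to hierarchies and minimized it by annealing. They also observed that a small part of the proximity matrix is enough in practice. A statistical question underlies this program. An optimizer searches through $K^s$ partitions of $s$ objects, and no geometry limits what it may find. When does the detected structure belong to the population from which the objects were drawn?

For *vectorial data* the answer is well understood. The $K$-means method is consistent [2], and its excess cost in a ball of a Hilbert space is of order $\sqrt{K/s}$ up to logarithms [3–6]. These results describe a solution by its centroids. A finite proximity matrix with zero diagonal can be made Euclidean by shifting its off-diagonal entries [7]. However, the shift may grow linearly with the number of objects, and the Hilbert space bounds are then vacuous. Statistical analyses of general dissimilarities restrict the admissible partitions to a class of small capacity [8,9]. Recent sampling and coreset methods for the related min-sum criterion assume a metric [10,11].

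For arbitrary matrices, the closest results concern *dense constraint satisfaction problems*, whose objective functions have no size normalization. Their optimal values and free energies can be estimated from a sample of constant size [12–17]. For additive accuracy $\varepsilon$, Alon et al. [13] used $O(\varepsilon^{-4}\log(1/\varepsilon))$ sampled variables. Rudelson and Vershynin [14], for constraints on pairs, and Mathieu and Schudy [15] removed the logarithm. The elementary lower bound is of order $\varepsilon^{-2}$. To our knowledge this gap has remained open even for the maximum cut.

This paper shows that the optimal rate requires no geometry. For the criterion of Ref. [1] and arbitrary bounded symmetric dissimilarities, $K/\varepsilon^2$ objects suffice up to logarithms, both to estimate the optimal cost and to learn an almost optimal assignment rule (Section 3). This number is also necessary up to logarithms (Section 4). For unnormalized criteria with a fixed number of labels, the same method gives $O(\varepsilon^{-2})$ objects and closes the gap just described.

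The proof gradually exchanges the sample for the population. Each infinitesimal exchange is a linear assignment problem. Its optimal assignment is unstable, but its optimal *value* is a Lipschitz function of the mean-fields, and only this value has to generalize.

Several ingredients have precedents. A mixture of real and fictitious assignments is used in the analysis of the greedy algorithm in Ref. [15]. Symmetrization and contraction give the sharp sampling rate for the cut norm in Ref. [14]. We also use symmetrization for sample-dependent classes [18], vector contraction [19] and Maurey's approximation method [20]. The way a factor $\sqrt K$ is obtained by chaining follows the idea of Refs. [5,6]. The new step is to run the exchange from an arbitrary, possibly overfitted, sample solution and to control it through the values of the linearized problems.

## 2. Clustering objective functions on populations and samples

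Objects are drawn from a probability space $(\Omega,P)$. Dissimilarities are given by a symmetric measurable function $D:\Omega^2\to[0,1]$. Any bounded range can be reduced to this one by a shift and a rescaling. A data set of $N$ objects is the case where $P$ is uniform on $N$ points. Throughout, $2\le K\le s$ and $s\ge3$, and $C$ denotes an absolute constant which may change from line to line.

### 2.1. Compactness criteria

For finite measures $\alpha,\beta$ on $\Omega$, write $|\alpha|$ for the total mass, and set

$$\langle\alpha,\beta\rangle=\iint D\,d\alpha\,d\beta,\qquad c(\alpha)=\frac{\langle\alpha,\alpha\rangle}{|\alpha|},\qquad c(0)=0 .$$

Thus $c(\alpha)$ is the size of a cluster times its average dissimilarity. A *configuration* is a tuple $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_K)$ of finite measures, or equivalently a measure on $\Omega\times[K]$, where $[K]=\{1,\dots,K\}$. For $A\subseteq[K]$ let $\alpha_A=\sum_{\nu\in A}\alpha_\nu$.

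**Definition 1** (Compactness criterion). Let $\mathcal T_1,\dots,\mathcal T_L$ be partitions of $[K]$, and let $w_l\ge0$ be weights with sum 1. The associated *compactness criterion* is

$$\mathcal H(\boldsymbol\alpha)=\sum_{l=1}^L w_l\sum_{A\in\mathcal T_l}c(\alpha_A). \tag{1}$$

The *pairwise clustering criterion* is the special case $\mathcal H^{\rm pc}(\boldsymbol\alpha)=\sum_\nu c(\alpha_\nu)$.

On $N$ objects, $\mathcal H^{\rm pc}$ is the criterion $\mathcal H^{\rm pc1}/N$ of Ref. [1] with self-dissimilarities included. Including them changes the value by at most $K/N$. Nested partitions $\mathcal T_l$ give the corresponding hierarchical criteria. For squared Euclidean distances, $\mathcal H^{\rm pc}$ is twice the $K$-means cost per object.

### 2.2. Polynomial criteria

**Definition 2** (Polynomial criterion). Let $r\ge2$, and let $W:(\Omega\times[K])^r\to[0,1]$ be measurable. The associated *polynomial criterion of degree $r$* is

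$$\mathcal H(\boldsymbol\alpha)=\int W\,d\boldsymbol\alpha^{\otimes r}. \tag{2}$$

We may assume that $W$ is symmetric in its $r$ arguments, since symmetrizing it does not change (2). Examples are graph partitioning, $\sum_\nu\langle\alpha_\nu,\alpha_\nu\rangle$, and constraint satisfaction problems with $r$ variables per constraint.

### 2.3. Assignments and free energies

Let $\Sigma_K$ be the probability simplex on $[K]$, and let $S(p)=-\sum_\nu p_\nu\ln p_\nu$. Fix a temperature $T\ge0$. Cost minimization is the case $T=0$.

**Definition 3** (Population problem). An *assignment rule* is a measurable map $q:\Omega\to\Sigma_K$. It induces the configuration $qP=(q_1P,\dots,q_KP)$. Its *free energy* and the optimal free energy are

$$\mathcal F(q)=\mathcal H(qP)-T\int S(q)\,dP,\qquad \mathcal F^*=\inf_q\mathcal F(q).$$

**Definition 4** (Sample problem). Let $X=(X_1,\dots,X_s)$ consist of independent draws from $P$. A *sample assignment* $z\in\Sigma_K^s$ induces the configuration $\mu^z_\nu=\frac1s\sum_i z_{i\nu}\delta_{X_i}$. Set

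$$\mathcal F_X(z)=\mathcal H(\boldsymbol\mu^z)-T\bar S(z),\qquad \bar S(z)=\frac1s\sum_iS(z_i),\qquad \mathcal F_X^*=\min_z\mathcal F_X(z).$$

The assignment is *hard* if every $z_i$ is a unit vector.

Passing from the population to the sample is the easy direction.

**Proposition 1.** *For a compactness criterion, $\mathbf E\mathcal F_X^*\le\mathcal F^*+2\sqrt{K/s}$. For a polynomial criterion, $\mathbf E\mathcal F_X^*\le\mathcal F^*+r(r-1)/(2s)$. At $T=0$ both bounds also hold for the minimum over hard assignments.*

*On a data set of $N$ objects, drawing the labels independently from a rule $q$ gives a partition whose expected cost exceeds $\mathcal H(qP)$ by at most the same amounts, with $N$ in place of $s$.*

All proofs are given in the Appendix. The rest of the paper concerns the opposite direction, in which overfitting has to be excluded.

## 3. Generalization by exchange

### 3.1. Mean-fields

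Define the field of a single cluster by

$$g[\alpha](x)=\frac{2\langle\delta_x,\alpha\rangle}{|\alpha|}-\frac{\langle\alpha,\alpha\rangle}{|\alpha|^2},\qquad g[0]=0 .$$

The *mean-fields* of a configuration under criterion (1) are $g_\nu=\sum_lw_l\,g[\alpha_{A_l(\nu)}]$, where $A_l(\nu)$ is the block of $\mathcal T_l$ that contains $\nu$. They are the continuum form of the Gibbs fields in Ref. [1], and they linearize the criterion.

**Proposition 2.** *Let $\mathcal H$ be a compactness criterion, and let $g_\nu$ be the mean-fields of $\boldsymbol\alpha$. For every configuration $\boldsymbol\beta$, with the convention $0/0=0$,*

$$\Big|\mathcal H(\boldsymbol\alpha+\boldsymbol\beta)-\mathcal H(\boldsymbol\alpha)-\sum_\nu\int g_\nu\,d\beta_\nu\Big|\le2\sum_lw_l\sum_{A\in\mathcal T_l}\frac{|\beta_A|^2}{|\alpha_A|+|\beta_A|}.$$

For a vector $g\in\mathbb R^K$, the linearized problem of one object has the value

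$$m_T(g)=\min_{p\in\Sigma_K}\Big\{\sum_\nu p_\nu g_\nu-TS(p)\Big\}. \tag{3}$$

The minimum is attained by the *Gibbs assignment* $p_\nu\propto e^{-g_\nu/T}$. At $T=0$ we take the first label with minimal $g_\nu$. Directly from (3),

$$|m_T(g)-m_T(g')|\le\max_\nu|g_\nu-g'_\nu|\qquad\text{for every }T\ge0. \tag{4}$$

It is tempting to assign all new objects by the mean-fields of the sample solution, as in $K$-means. This can fail badly. Let $\Omega=\{a,b\}$ with $P$ uniform, $D(a,a)=D(b,b)=1$ and $D(a,b)=0$, and let $T=0$. Suppose two sample clusters contain the fractions $\frac12+\delta$ and $\frac12-\delta$ of copies of $a$. Their cost is $\frac12+2\delta^2$, which is almost optimal for small $\delta>0$. Their fields separate $a$ from $b$ completely, and this rule has cost 1. The fields therefore have to react to the new assignments.

### 3.2. The exchange procedure

**Definition 5** (Exchange). Given $X$ and a sample assignment $z$, draw further independent objects $Y_1,\dots,Y_s$ from $P$. For $t=1,\dots,s$:

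1. Form the configuration
$$\alpha^t_\nu=\Big(1-\frac ts\Big)\mu^z_\nu+\frac1s\sum_{u<t,\ \ell_u=\nu}\delta_{Y_u}$$
and its mean-fields $g^t$.
2. For $x\in\Omega$, let $q^t(x)$ be the Gibbs assignment of $g^t(x)$.
3. Draw the label $\ell_t$ from $q^t(Y_t)$.

The output is the rule $q^z=\frac1s\sum_tq^t$.

The procedure takes polynomial time in $s$. To evaluate $q^z$ on a new object, that object is compared with the $2s$ stored ones.

### 3.3. Generalization for compactness criteria

**Theorem 1.** *Let $D:\Omega^2\to[0,1]$ be symmetric and measurable, and let $T\ge0$. There is a function $\Gamma(X)\ge0$ of the sample with*

$$\mathbf E\,\Gamma(X)\le\varepsilon_{s,K}:=C\sqrt{\frac{K\ln K}{s}}\;\ln^{3/2}s$$

*such that, for every compactness criterion and every sample assignment $z$,*

$$\mathbf E\big[\mathcal F(q^z)\,\big|\,X\big]\le\mathcal F_X(z)+\Gamma(X). \tag{5}$$

The same $\Gamma$ serves all assignments, trees and weights. All of these may therefore be chosen after seeing the sample. In particular, (5) applies to the local minima returned by annealing or by any other heuristic.

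**Corollary 1.** *For every compactness criterion and every $u>0$,*

$$\mathcal F^*-\varepsilon_{s,K}\le\mathbf E\mathcal F_X^*\le\mathcal F^*+2\sqrt{K/s},\qquad \Pr\big(|\mathcal F_X^*-\mathbf E\mathcal F_X^*|>u\big)\le2e^{-su^2/2}.$$

*If an algorithm returns $z$ with $\mathbf E[\mathcal F_X(z)-\mathcal F_X^*]\le\zeta$, then*

$$\mathbf E\mathcal F(q^z)\le\mathcal F^*+\zeta+\varepsilon_{s,K}+2\sqrt{K/s}.$$

*At $T=0$ the same statements hold with $\mathcal F_X^*$ defined by hard assignments.*

### 3.4. Generalization for polynomial criteria

Without size normalization, the exchange argument loses no logarithm in $s$.

**Theorem 2.** *For every polynomial criterion of degree $r$, every $T\ge0$ and every $u>0$,*

$$\mathcal F^*-4r\sqrt{\frac{(r-1)K\ln(3K)}{s}}\le\mathbf E\mathcal F_X^*\le\mathcal F^*+\frac{r(r-1)}{2s},$$

$$\Pr\big(|\mathcal F_X^*-\mathbf E\mathcal F_X^*|>u\big)\le2e^{-2su^2/r^2}.$$

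*At $T=0$ the same statements hold with $\mathcal F_X^*$ defined by hard assignments.*

## 4. Lower bounds and applications

### 4.1. Optimality of the rate

Let $T=0$ and $\mathcal H=\mathcal H^{\rm pc}$. An *estimator* maps the sample matrix $(D(X_i,X_j))_{i,j\le s}$ to a number. A *learner* maps it to a rule $q$ which depends on a new object $x$ only through $D(x,X_1),\dots,D(x,X_s)$. Both may be randomized. Optimizing on the sample and then running the exchange procedure is a learner with sample size $2s$.

**Theorem 3.** *Let $s\ge20K\ln K$.*

*(a) For every estimator there is a finite data set with dissimilarities in $\{0,1\}$ on which it misses $\mathcal F^*$ by more than $\frac1{60}\sqrt{K/s}$ with probability at least $1/3$.*

*(b) For every learner there is such a data set on which $\mathbf E\mathcal F(q)-\mathcal F^*\ge\frac1{25}\sqrt{K\ln K/s}$.*

The learning rate of Corollary 1 is thus optimal up to a factor $O(\ln^{3/2}s)$. For estimation, the gap is larger by a factor $\sqrt{\ln K}$.

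### 4.2. Clustering of large databases

For $0<\varepsilon\le\frac12$, Corollary 1 gives accuracy $\varepsilon$ with

$$s=O\big(K\varepsilon^{-2}\ln K\,\ln^3(K/\varepsilon)\big)$$

objects. The optimal cost of a database can therefore be estimated from $O(s^2)$ comparisons, whatever its size $N$. A partition of all objects needs $O(s^2+Ns)$ comparisons. By Proposition 1, its expected excess cost is at most $\varepsilon+2\sqrt{K/N}$, plus the optimization error on the sample. Further objects from the same population are assigned by the same rule.

### 4.3. Maximum cut and dense constraint satisfaction

For a simple graph $G$ on $N$ vertices, let $\mathrm{mc}(G)$ be the size of its maximum cut divided by $N^2$. Let $G_X$ be the graph on $\{1,\dots,s\}$ in which $i$ and $j$ are adjacent when $X_i$ and $X_j$ are.

**Corollary 2.** *For every simple graph $G$,*

$$\mathrm{mc}(G)-\frac1{2s}\le\mathbf E\,\mathrm{mc}(G_X)\le\mathrm{mc}(G)+\frac8{\sqrt s}.$$

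*The number of sampled vertices needed in the worst case to estimate $\mathrm{mc}(G)$ within $\varepsilon$, with probability $2/3$, is $\Theta(\varepsilon^{-2})$ as $\varepsilon\to0$.*

*More generally, fix the arity $r$, the alphabet size, and a bound on the number of constraints per $r$-tuple. Then $O(\varepsilon^{-2})$ variables suffice to estimate the maximal number of simultaneously satisfiable constraints within $\varepsilon N^r$, with probability $2/3$.*

## 5. Conclusion

The pairwise clustering criterion generalizes on arbitrary bounded symmetric proximities at the rate of $K$-means, up to logarithms. It needs no embedding and no restriction of the solution space. The reason is that its mean-fields are averages of dissimilarities, and the values of the assignment problems they define converge uniformly.

Three limitations should be noted. The logarithmic gap between Theorems 1 and 3 is not closed. The lower bounds count sampled objects, and they do not determine the optimal number of adaptively chosen comparisons. Finally, the results reduce the population problem to the sample problem, but they give no efficient algorithm for the latter.

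## Appendix

Write $P\varphi=\int\varphi\,dP$ and $P_X=\frac1s\sum_i\delta_{X_i}$. We use the inequalities of Hoeffding, Chernoff and Fano in their standard forms [21]. We also use the bounded differences inequality [21]: if changing one of $s$ independent arguments changes $f$ by at most $b$, then $\Pr(f-\mathbf Ef>u)\le e^{-2u^2/(sb^2)}$.

**Proof of Proposition 1.** Fix a rule $q$. Put $z_i=q(X_i)$. For hard assignments at $T=0$, draw $z_i$ instead as a random unit vector with mean $q(X_i)$. In both cases $\mathbf E[T\bar S(z)]=T\int S(q)\,dP$, so only the costs have to be compared.

For a polynomial criterion, every $r$-tuple of distinct indices contributes $\mathcal H(qP)$ in expectation. The other tuples form a fraction of at most $r(r-1)/(2s)$.

For a compactness criterion, write $\langle\alpha,\alpha\rangle=d|\alpha|^2$ with $d\in[0,1]$. For any $m>0$,

$$c(\alpha)-\frac{\langle\alpha,\alpha\rangle}{m}=\frac{d|\alpha|(m-|\alpha|)}{m}\le(m-|\alpha|)_+ . \tag{6}$$

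Fix a block $A$, and let $\rho=(qP)_A$ and $m=|\rho|$. Blocks with $m=0$ contribute nothing. The mass $|\mu^z_A|$ has mean $m$ and variance at most $m/s$. Moreover, $\mathbf E\langle\mu^z_A,\mu^z_A\rangle\le\langle\rho,\rho\rangle+m/s$. Hence (6) gives

$$\mathbf Ec(\mu^z_A)\le c(\rho)+1/s+\sqrt{m/s}.$$

Over the blocks of one level, the errors sum to at most $K/s+\sqrt{K/s}\le2\sqrt{K/s}$.

For independent labels on $N$ objects, the same moment bounds hold with $N$ in place of $s$. If $K>N$, the bound $2\sqrt{K/N}$ is trivial. □

**Proof of Proposition 2.** It suffices to treat one block. Let $\alpha=a\pi$ and $\beta=b\rho$, where $\pi,\rho$ are probability measures and $a,b>0$. Expanding $\langle\alpha+\beta,\alpha+\beta\rangle$ gives

$$c(\alpha+\beta)-c(\alpha)-\int g[\alpha]\,d\beta=\frac{b^2}{a+b}\big(\langle\pi,\pi\rangle-2\langle\pi,\rho\rangle+\langle\rho,\rho\rangle\big).$$

The bracket lies in $[-2,2]$. If $a=0$, the left side equals $c(\beta)\in[0,b]$. If $b=0$, it vanishes. □

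Theorem 1 needs three lemmas. For a class $\Psi$ of functions and independent uniform signs $\sigma_i$, define

$$\mathcal R(\Psi)=\sup_{x\in\Omega^s}\mathbf E_\sigma\sup_{\varphi\in\Psi}\frac1s\sum_i\sigma_i\varphi(x_i).$$

The classes used below are finite or continuously parametrized by a compact subset of a Euclidean space. The suprema over them are therefore measurable.

**Lemma A.1.** *Let $X'$ be an independent copy of $X$. Let $\Phi(X)\subseteq\Psi(X,X')$ be uniformly bounded classes of functions. Suppose that $\Psi(X,X')$ is unchanged by every swap $X_i\leftrightarrow X_i'$, and that $\mathcal R(\Psi(X,X'))\le R$ always. Then*

$$\mathbf E\sup_{\varphi\in\Phi(X)}(P\varphi-P_X\varphi)\le2R.$$

**Proof.** Given $X$, each $\varphi\in\Phi(X)$ satisfies $P\varphi=\mathbf E_{X'}P_{X'}\varphi$. The left side is therefore at most

$$\mathbf E\sup_{\varphi\in\Psi(X,X')}\frac1s\sum_i\big(\varphi(X_i')-\varphi(X_i)\big).$$

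Swaps preserve both the class and the law of $(X,X')$. We may thus multiply the $i$th term by $\sigma_i$ without changing the expectation. Now condition on $(X,X')$ and split the supremum into two. □

For a list $Z$ of objects, let $\mathcal D(Z)$ consist of the zero function and the functions $2D(\cdot,y)-\beta$ with $y\in Z$ and $\beta\in\{0,1\}$. Define

$$\Phi[Z]=\big\{x\mapsto m_T(g_1(x),\dots,g_K(x)):\ g_\nu\in\operatorname{conv}\mathcal D(Z)\big\}.$$

Under any compactness criterion, the mean-fields of a configuration supported on $Z$ belong to $\operatorname{conv}\mathcal D(Z)$.

**Lemma A.2.** *If $Z$ has at most $3s$ entries, then $\mathcal R(\Phi[Z])\le C\sqrt{K\ln K/s}\,\ln^{3/2}s$.*

**Proof.** Fix $x_1,\dots,x_s$, and let $\|\varphi\|^2=\frac1s\sum_i\varphi(x_i)^2$. Subtract the constant $m_T(0)$ from all members of the class. This does not change the expected supremum, and by (4) it makes $|\varphi|\le2$.

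Let $\Phi_j$ be the subclass in which each $g_\nu$ is an average of $4^j$ elements of $\mathcal D(Z)$, with repetitions allowed. Then

$$\ln|\Phi_j|\le K4^j\ln(6s+1).$$

Given $g_1,\dots,g_K$, draw $4^j$ independent elements according to the convex weights of each $g_\nu$. Call their average $\hat g_\nu$. All elements take values in $[-1,2]$. Hoeffding's inequality and a union bound over $\nu$ give

$$\mathbf E\max_\nu|\hat g_\nu(x_i)-g_\nu(x_i)|^2\le C4^{-j}\ln K\qquad\text{for each }i.$$

Average over $i$ and use (4). It follows that every $\varphi$ has an approximation $\varphi_j\in\Phi_j$ with $\|\varphi-\varphi_j\|\le C2^{-j}\sqrt{\ln K}$.

For a finite class $V$,

$$\mathbf E\max_{v\in V}\frac1s\sum_i\sigma_iv(x_i)\le\max_{v\in V}\|v\|\,\sqrt{\frac{2\ln|V|}{s}}. \tag{7}$$

Take $J=\lceil\log_4s\rceil$ and write

$$\varphi=\varphi_0+\sum_{j=1}^J(\varphi_j-\varphi_{j-1})+(\varphi-\varphi_J).$$

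The $j$th difference has norm at most $C2^{-j}\sqrt{\ln K}$ and ranges over at most $|\Phi_j||\Phi_{j-1}|$ functions. By (7), each difference, and also $\varphi_0$, contributes at most $C\sqrt{K\ln K\ln s/s}$. By the Cauchy–Schwarz inequality, the last term contributes at most $C\sqrt{\ln K/s}$. Summing proves the claim. □

**Lemma A.3.** *Fix $X$, $z$ and a compactness criterion. Let $\eta_\nu=\frac1s\sum_{t:\,\ell_t=\nu}\delta_{Y_t}$ be the configuration of the new objects in the exchange procedure. Then*

$$\mathbf E\,|\mathcal H(q^zP)-\mathcal H(\boldsymbol\eta)|\le20\sqrt{K\ln s/s}.$$

**Proof.** Put $\lambda=\sqrt{K\ln s/s}$. Both costs lie in $[0,1]$, so we may assume $\lambda\le1$. Fix a block $A$, and set

$$\rho=(q^zP)_A,\qquad \eta=\eta_A,\qquad q_A^t=\sum_{\nu\in A}q^t_\nu,\qquad b_t=Pq_A^t .$$

Note that $\sum_tb_t=s|\rho|$.

*A martingale bound.* Let $a_t:\Omega\to[0,1]$ be determined by the steps before $t$, and let

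$$\xi_t=a_t(Y_t)\mathbf 1[\ell_t\in A]-P(a_tq_A^t).$$

These are martingale differences with $|\xi_t|\le1$ and conditional variance at most $b_t$. Since $e^v\le1+v+v^2$ for $|v|\le1$, the conditional expectation of $e^{\pm\lambda\xi_t-\lambda^2b_t}$ is at most 1. For every fixed set $I$ of times, Markov's inequality gives

$$\Pr\Big(\Big|\sum_{t\in I}\xi_t\Big|>\lambda\sum_{t\in I}b_t+\frac{\ln s}\lambda\Big)\le\frac2s. \tag{8}$$

Define

$$e(y)=\langle\delta_y,\eta\rangle-\langle\delta_y,\rho\rangle,\qquad h=\lambda|\rho|+\frac{2\ln s}{\lambda s}+\frac1s .$$

Applying (8) with $a_t=1$, and with $a_t=D(\cdot,y)$ for fixed $y$, gives

$$\Pr\big(\big||\eta|-|\rho|\big|>h\big)\le2/s,\qquad\Pr(|e(y)|>h)\le2/s. \tag{9}$$

We also have

$$\Pr(|e(Y_u)|>h)\le4/s\qquad\text{for each }u. \tag{10}$$

To see this, split the sum that defines $s\,e(Y_u)$ into three parts. The steps $t<u$ are independent of $Y_u$, so (8) applies to them conditionally on $Y_u$. For $t>u$, the function $D(\cdot,Y_u)$ is determined by the past, so (8) applies directly. The term $t=u$ has absolute value at most 1.

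*Comparison of the costs.* Let $M=\max(|\rho|,|\eta|)$. If $M=0$, both costs vanish. Otherwise apply the identity in (6), with $m=M$, to both measures. Since $\langle\eta,\eta\rangle-\langle\rho,\rho\rangle=\int e\,d\eta+\int e\,d\rho$, we obtain

$$|c(\eta)-c(\rho)|\le\big||\eta|-|\rho|\big|+\frac1M\int|e|\,d\rho+\frac1M\int|e|\,d\eta .$$

Everywhere $|e|\le M$. The second term is therefore at most $h+P\{y:|e(y)|>h\}$. The third is at most $h+\frac1s\#\{u:|e(Y_u)|>h\}$. By (9), (10) and Fubini's theorem,

$$\mathbf E|c(\eta)-c(\rho)|\le3\,\mathbf Eh+8/s.$$

One level has at most $K$ blocks, whose masses $|\rho|$ sum to 1. Its total error is at most

$$3\lambda+\frac{6K\ln s}{\lambda s}+\frac{11K}s\le20\lambda .$$

Averaging over the levels finishes the proof. □

**Proof of Theorem 1.** Define

$$\Delta=\sup_{\varphi\in\Phi[X,Y]}(P\varphi-P_X\varphi).$$

This quantity is nonnegative, because the class contains a constant. It depends neither on $z$ nor on the criterion. Condition on $Y$, which is independent of $X$, and apply Lemmas A.1 and A.2 with $\Psi=\Phi[X,X',Y]$. This gives

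$$\mathbf E\Delta\le C\sqrt{K\ln K/s}\,\ln^{3/2}s. \tag{11}$$

Now fix $X$, $z$ and the criterion, and write $\boldsymbol\mu=\boldsymbol\mu^z$. Let $\boldsymbol\eta^0=\boldsymbol\mu$. Let $\boldsymbol\eta^t$ arise from $\boldsymbol\alpha^t$ by adding $\delta_{Y_t}/s$ to cluster $\ell_t$. Then

$$\boldsymbol\eta^{t-1}=\boldsymbol\alpha^t+\boldsymbol\mu/s,$$

and $\boldsymbol\eta^s$ is the configuration of Lemma A.3. Expand both $\mathcal H(\boldsymbol\eta^t)$ and $\mathcal H(\boldsymbol\eta^{t-1})$ around $\boldsymbol\alpha^t$ by Proposition 2:

$$\mathcal H(\boldsymbol\eta^t)-\mathcal H(\boldsymbol\eta^{t-1})\le\frac1s\Big(g^t_{\ell_t}(Y_t)-\sum_\nu\int g^t_\nu\,d\mu_\nu\Big)+R_t, \tag{12}$$

where $R_t$ is the sum of the two error bounds.

Since $|\alpha^t_A|\ge(s-t)|\mu_A|/s$, the error for $\boldsymbol\mu/s$ is at most $2/(s(s-t+1))$. If $Y_t$ is the $j$th new object to enter its block at some level, its error at that level is at most $2/(sj)$. Summing these harmonic series gives

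$$\sum_tR_t\le\frac{2(K+1)(1+\ln s)}s. \tag{13}$$

Let $\varphi^t(x)=m_T(g^t(x))$, a member of $\Phi[X,Y]$. The assignment $q^t(x)$ attains the minimum in (3), and $Y_t$ is independent of the past. Therefore

$$\mathbf E\big[g^t_{\ell_t}(Y_t)\,\big|\,\text{past}\big]=P\varphi^t+T\int S(q^t)\,dP.$$

Each $z_i$ is a competitor in (3), so

$$\sum_\nu\int g^t_\nu\,d\mu_\nu\ge P_X\varphi^t+T\bar S(z). \tag{14}$$

Also $P\varphi^t-P_X\varphi^t\le\Delta$. Sum (12) over $t$ and take expectations given $X$:

$$\mathbf E\Big[\mathcal H(\boldsymbol\eta^s)-\frac Ts\sum_t\int S(q^t)\,dP\ \Big|\ X\Big]\le\mathcal F_X(z)+\mathbf E[\Delta\,|\,X]+\frac{2(K+1)(1+\ln s)}s .$$

By concavity, $S(q^z)\ge\frac1s\sum_tS(q^t)$. Together with Lemma A.3, this proves (5) for

$$\Gamma(X)=\mathbf E[\Delta\,|\,X]+\frac{2(K+1)(1+\ln s)}s+20\sqrt{\frac{K\ln s}s}.$$

The bound on $\mathbf E\Gamma$ follows from (11) and $K\le s$. □

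**Proof of Corollary 1.** Since $\mathcal F(q^z)\ge\mathcal F^*$, inequality (5) gives $\mathcal F^*\le\mathcal F_X^*+\Gamma(X)$. The upper bound on $\mathbf E\mathcal F_X^*$ is Proposition 1. Combining it with (5) gives the statement about algorithms.

For fixed $z$, replacing $X_i$ changes $c(\mu^z_A)$ by at most $\frac2s\sum_{\nu\in A}z_{i\nu}$. It therefore changes $\mathcal F_X(z)$, and hence $\mathcal F_X^*$, by at most $2/s$. The bounded differences inequality gives the tail bound. At $T=0$, every step also applies to the minimum over hard assignments. □

**Proof of Theorem 2.** The upper bound is Proposition 1. Replacing one sample point changes $\mathcal F_X(z)$ by at most $r/s$, which gives the tail bound.

For the lower bound, we exchange the sample directly for the population in $n$ steps. Fix a finite set $\mathcal Z$ of sample assignments. For $z\in\mathcal Z$, define recursively the probability measures

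$$\boldsymbol\eta^t=\Big(1-\frac tn\Big)\boldsymbol\mu^z+\frac1n\sum_{u\le t}q^uP,\qquad t=0,\dots,n,$$

where $q^t$ is the Gibbs assignment of the fields

$$g^t_\nu(x)=r\int W\big((x,\nu),\omega\big)\,(\boldsymbol\eta^{t-1})^{\otimes(r-1)}(d\omega).$$

The signed meas$\boldsymbol\eta^t-\boldsymbol\eta^{t-1}$ has total variation norm at most $2/n$. The second-order Taylor remainder of (2) in one step is thus at most $2r^2/n^2$.

Put $\varphi^t=m_T(g^t)$. Inequality (14) holds for these fields as well. Together with the optimality of $q^t$ in (3), it gives

$$\mathcal H(\boldsymbol\eta^t)-\mathcal H(\boldsymbol\eta^{t-1})\le\frac1n\Big(P\varphi^t-P_X\varphi^t+T\int S(q^t)\,dP-T\bar S(z)\Big)+\frac{2r^2}{n^2}.$$

The final configuration is $\bar qP$ with $\bar q=\frac1n\sum_tq^t$. Let $\Phi(X)$ be the finite set of all $\varphi^t$, for $t\le n$ and $z\in\mathcal Z$. Summation and concavity of the entropy yield

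$$\mathcal F^*\le\min_{z\in\mathcal Z}\mathcal F_X(z)+\max_{\varphi\in\Phi(X)}(P\varphi-P_X\varphi)+\frac{2r^2}n. \tag{15}$$

Let $\Psi(X,X')$ be the union of the classes $\Phi(\tilde X)$ over the $2^s$ samples with $\tilde X_i\in\{X_i,X_i'\}$. This class is invariant under swaps. Each of its members has the form $m_T(g^\pi)$ with

$$g^\pi_\nu(x)=r\int W\big((x,\nu),\omega\big)\,\pi(d\omega).$$

Here $\pi$ is a probability measure with density at most $(3K)^{r-1}$ with respect to

$$\Lambda=\Big(\tfrac13(P+P_X+P_{X'})\times\mathrm{uniform}[K]\Big)^{\otimes(r-1)}.$$

We use Maurer's vector contraction inequality [19]: if $f:\mathbb R^K\to\mathbb R$ is 1-Lipschitz in the Euclidean norm, then for any finite class of $\mathbb R^K$-valued functions $g$ and independent uniform signs,

$$\mathbf E\max_g\sum_i\sigma_if(g(x_i))\le\sqrt2\,\mathbf E\max_g\sum_{i,\nu}\sigma_{i\nu}g_\nu(x_i).$$

By (4) it applies to $f=m_T$. The right side then equals $\sqrt2\,r\,\mathbf E\max_\pi\int V\,d\pi$, where

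$$V(\omega)=\sum_{i,\nu}\sigma_{i\nu}W\big((x_i,\nu),\omega\big).$$

For $u>0$, Jensen's inequality and the density bound give

$$\int V\,d\pi\le\frac1u\Big((r-1)\ln(3K)+\ln\int e^{uV}d\Lambda\Big).$$

For every $\omega$ we have $\mathbf Ee^{uV(\omega)}\le e^{u^2sK/2}$. Take expectations, apply Jensen's inequality again, and optimize over $u$:

$$\mathbf E\max_\pi\int V\,d\pi\le\sqrt{2sK(r-1)\ln(3K)}.$$

Hence $\mathcal R(\Psi)\le2r\sqrt{(r-1)K\ln(3K)/s}$.

Apply Lemma A.1 to (15). Then let $n\to\infty$, and let $\mathcal Z$ increase to a dense subset of $\Sigma_K^s$. Since $\mathcal F_X$ is continuous and uniformly bounded, the lower bound follows. The minimum over hard assignments is at least as large. □

**Proof of Theorem 3.** Consider the following random data set with parameter $\theta\in[0,1]$. Each of the $N$ objects has an independent uniform type $\tau_x\in[K]$. Put

$$B_{xy}=\mathbf 1[\tau_x=\tau_y]-1/K.$$

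Set $D(x,x)=0$. Given the types, the dissimilarities of distinct unordered pairs are independent bits with means $(1-\theta B_{xy})/2$.

We let $N\to\infty$ with $s$ and $K$ fixed. The sampled objects are then distinct with probability tending to 1. By the law of large numbers, the cost of the partition by types converges in probability to

$$\frac12-\frac\theta2\Big(1-\frac1K\Big). \tag{16}$$

*Part (a).* First let $\theta=0$, and let $E$ be the matrix with entries $D(x,y)-\frac12$. Since $\mathbf E\operatorname{tr}E^4=O(N^3)$, its operator norm is $o(N)$ in probability. Using $\sum_xq_\nu(x)^2\le\sum_xq_\nu(x)$, every rule satisfies

$$\big|\mathcal H^{\rm pc}(qP)-\tfrac12\big|\le K\|E\|/N.$$

Thus $\mathcal F^*\to\frac12$.

Now take $\theta=\frac16\sqrt{K/s}$. By (16), $\mathcal F^*\le\frac12-\frac\theta4+o(1)$ in probability. Suppose an estimator had error at most $\theta/10$ with probability above $2/3$ on every data set. It would distinguish the two models, so the laws of their sample matrices would have total variation distance at least $\frac13-o(1)$. We show that for $s$ distinct objects this distance is below $0.15$.

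Call the types of the sample *balanced* if each type occurs at most $2s/K$ times. By Chernoff's inequality, this fails with probability at most $Ke^{-s/(3K)}\le0.02$. Let $\chi^2$ be the chi-squared divergence of the model conditioned on balance from the model $\theta=0$. Let $\tau'$ be an independent copy of the types, with associated matrix $B'$. Then

$$1+\chi^2=\mathbf E\Big[\prod_{i<j}(1+\theta^2B_{ij}B'_{ij})\ \Big|\ \tau,\tau'\text{ balanced}\Big]\le\frac1{0.98}\max_{\tau\text{ balanced}}\mathbf E_{\tau'}\,e^{\theta^2\sum_{i<j}B_{ij}B'_{ij}}. \tag{17}$$

Fix a balanced $\tau$. Let $v_a=e_a-\frac1K\mathbf 1\in\mathbb R^K$ and $U_i=v_{\tau_i}v_{\tau_i'}^{\top}$. The matrices $U_i$ are independent and centered, with Frobenius norm at most 1. Their Frobenius products are $U_i\cdot U_j=B_{ij}B'_{ij}$.

For a uniformly random subset $I$ of the indices,

$$\sum_{i<j}U_i\cdot U_j=2\,\mathbf E_I\sum_{i\in I}U_i\cdot Q,\qquad Q=\sum_{j\notin I}U_j.$$

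By Jensen's inequality, it suffices to bound $\mathbf E\exp(2\theta^2\sum_{i\in I}U_i\cdot Q)$ for each fixed $I$.

All rows and columns of $Q$ sum to zero, so $U_i\cdot Q=Q_{\tau_i\tau_i'}$. Balance gives $|Q_{ab}|\le3s/K$. Put $\kappa=\theta^2s/K=1/36$, so that $2\theta^2|Q_{ab}|\le1$. Condition on $Q$, and use $e^v\le1+v+v^2$ and balance once more:

$$\mathbf E\Big[e^{2\theta^2\sum_{i\in I}U_i\cdot Q}\,\Big|\,Q\Big]\le\exp\Big(\frac{4\theta^4}K\sum_{i\in I}\sum_bQ_{\tau_ib}^2\Big)\le\exp\Big(\frac{8\kappa^2\|Q\|_F^2}s\Big).$$

We have $\mathbf E\|Q\|_F\le\sqrt s$. By bounded differences, the variable $G=(\|Q\|_F/\sqrt s-1)_+$ satisfies $\Pr(G>u)\le e^{-u^2/2}$. Since $\|Q\|_F^2/s\le2+2G^2$, the unconditional expectation is at most

$$\frac{e^{16\kappa^2}}{1-32\kappa^2}<1.04.$$

By (17), $\chi^2<0.062$. The total variation distance is therefore at most $0.02+\frac12\sqrt{0.062}<0.15$, a contradiction.

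*Part (b).* Take $\theta=\frac13\sqrt{K\ln K/s}$. Condition on the sampled objects, their types, their mutual dissimilarities and the random choices of the learner. For objects outside the sample, the pairs $(\tau_x,q(x))$ are then independent and identically distributed. Given the types, the dissimilarities among these objects are independent of the values $q(x)$.

Draw a label $\ell$ from $q(x)$. Let $m_\nu=\Pr(\ell=\nu)$ and $\pi_\nu(a)=\Pr(\tau_x=a\mid\ell=\nu)$. By the law of large numbers,

$$\mathcal F(q)\to\frac12-\frac\theta2\Big(\sum_\nu m_\nu\sum_a\pi_\nu(a)^2-\frac1K\Big).$$

The double sum is the probability that a guess drawn from $\pi_\ell$ equals $\tau_x$. Let $p$ be its average over the conditioning. By (16) and bounded convergence, the expected excess cost is at least $\theta(1-p)/2-o(1)$.

Apart from information independent of $\tau_x$, the guess uses only the $s$ comparisons of $x$ with the sample. A bit with mean $(1-\delta)/2$ has relative entropy at most $\delta^2$ from a fair bit. The comparisons therefore carry at most

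$$s\theta^2\,\mathbf EB_{xy}^2\le\frac{s\theta^2}K=\frac{\ln K}9$$

nats of information about $\tau_x$. Fano's inequality gives $d(p\,\|\,1/K)\le(\ln K)/9$, where $d$ is the binary relative entropy.

For $K=2$ we have $d(\frac34\,\|\,\frac12)>0.13>(\ln2)/9$. For $K\ge3$ we have $d(\frac34\,\|\,\frac1K)\ge\frac34\ln K-0.57>(\ln K)/9$. Hence $p<3/4$.

The expected excess is thus at least $\theta/8-o(1)=\frac1{24}\sqrt{K\ln K/s}-o(1)$ on average over the random data set. For large $N$, some data set satisfies the claimed bound. □

**Proof of Corollary 2.** Apply Theorem 2 with $r=K=2$, $T=0$ and

$$W\big((x,\nu),(y,\nu')\big)=1-\mathbf 1[x,y\text{ adjacent}]\,\mathbf 1[\nu\ne\nu'].$$

As there are no loops, the cost is affine in the assignment of each vertex. Both optima are therefore attained by hard assignments, and

$$\mathcal F^*=1-2\,\mathrm{mc}(G),\qquad\mathcal F_X^*=1-2\,\mathrm{mc}(G_X).$$

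The stated inequalities follow from $4\sqrt{2\ln6}<8$. With the tail bound, they show that $O(\varepsilon^{-2})$ vertices suffice.

Conversely, a complete bipartite graph with a fraction $p$ of its vertices on one side has $\mathrm{mc}=p(1-p)$. For small $\varepsilon$, an estimate within $\varepsilon$ distinguishes $p=\frac14$ from $p=\frac14+5\varepsilon$. Even if the side of each sampled vertex is revealed, one sample has relative entropy $O(\varepsilon^2)$ between these cases. Hence $\Omega(\varepsilon^{-2})$ samples are required.

For general constraints, let $W$ be 1 minus the number of satisfied constraints on a tuple divided by the fixed bound. By Proposition 1, the optimum over hard assignments differs from $\mathcal F^*$ by at most $r(r-1)/(2N)$. If $N\le r^2\varepsilon^{-2}$, read the whole instance. Otherwise this difference is at most $\varepsilon^2/2$, and Theorem 2 gives the result. □
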